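# Finite-Sample Likelihood Ratio Inference for Categorical Instruments and Outcomes with Any Number of Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

The assumption that $A$ is an instrument for the effect of $B$ on $C$ can be tested by a likelihood ratio. Ramsahai (2008) found the limiting null distribution of the statistic for binary variables with positive cell probabilities. A finite-sample calibration for categorical variables has since appeared, but it has no power once the number of treatment levels reaches the size of the largest instrument arm. Here $A$ has $k$ levels, $C$ has $m$ levels and $B$ has $K$ levels, where $K$ may be infinite. For every null distribution and all sample sizes, the positive exponential moments of the statistic are shown to be at most those of $D+\chi^2_D$, where $D=k(m-1)\min(k-1,K)$. The resulting critical value is bounded in $K$. At significance levels up to one half, it is within an absolute constant factor of the smallest critical value that is valid for all null distributions and sample sizes. Finite-sample confidence intervals for causal effects follow. For finite $K$, a finite-sample power bound is given and the limiting distribution is obtained at every null point, including those with empty cells. For a binary instrument the least favourable limit is exactly $\chi^2_{m-1}$.

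# Chapter 1. Introduction

An instrumental variable (IV) model restricts the distribution of the observable variables, so data can refute it. A significance test needs the null distribution of a measure of disagreement between the data and the model. For the log-likelihood ratio statistic $\Lambda$, Theorem 5.1 of Ramsahai (2008) gives the limiting tail $\frac12\mathbb P(\chi^2_1\ge t)$ on the boundary of the model. That theorem is asymptotic, concerns three binary variables and excludes empty cells. This paper gives a tail bound with none of these restrictions. The instrument and the outcome must still have finitely many levels.

## 1.1 Overview

Chapter 2 defines the model and reviews the available tests. Chapter 3 contains the finite-sample results and Chapter 4 determines how far they can be improved. With $k$, $K$ and $m$ the numbers of levels of the instrument, treatment and outcome, put

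$$r=(m-1)\min(k-1,K),\qquad D=kr. \tag{1.1}$$

The contributions are the following.

- For all null distributions, sample sizes and $K\le\infty$, and all $x\ge0$,
$$\mathbb P\{\Lambda\ge 2D+2\sqrt{Dx}+2x\}\le e^{-x}$$
(Theorem 3.1). The bound of Song, Guo, Chan and Richardson (2024) is governed instead by the dimension $k(Km-1)$ of the whole table.
- For finite $K$, the power is bounded below in terms of $D$ and the Hellinger distance from the model (Theorem 3.6).
- Confidence intervals for a causal effect are obtained with finite-sample coverage and a threshold bounded in $K$ (§3.3).
- For finite $K$, every pointwise null limit of $\Lambda$ is a mixture of chi-squared distributions with at most $(k-1)r$ degrees of freedom (Theorem 4.1). This number is attained when $k=2$, and at least $D/16$ degrees of freedom are attained for every $(k,K,m)$ (Theorem 4.2).

Chapter 5 describes what remains open.

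# Chapter 2. Discrete instrumental variables

## 2.1 Model and likelihood ratio

Let $A\in\{1,\dots,k\}$ and $C\in\{0,\dots,m-1\}$, with $k,m\ge2$. The treatment $B$ takes values in a standard Borel space $\mathcal B$ with $K\in\{1,2,\dots,\infty\}$ elements. A pair $(b,c)$ is called a *cell* and a value of $A$ is called an *arm*.

Write $\zeta_a$ for the distribution of $(B,C)$ in arm $a$. The vector $\vec\zeta=(\zeta_1,\dots,\zeta_k)$ belongs to the IV model $\mathcal Z_0$ if there are an unobserved variable $U$ and probability kernels such that

$$\zeta_a(db,c)=\mathbb E_U\{\mathbb P(C=c\mid B=b,U)\,\mathbb P(db\mid A=a,U)\}. \tag{2.1}$$

No monotonicity is assumed and the state space of $U$ is arbitrary. The distribution of $C$ when $B$ is set to $b$ by intervention is

$$\tau_b=\mathbb P(C\,||\,B=b)=\mathbb E_U\{\mathbb P(C\mid B=b,U)\}.$$

For a finite set $J\subseteq\mathcal B$ and $\tau=(\tau_b)_{b\in J}$, let $\mathcal Z_0(\tau)$ consist of those $\vec\zeta$ which arise from a model with these intervention distributions.

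The data are independent random samples of sizes $n_a\ge1$ from the $k$ arms, and $n=\sum_an_a$. If $A$ is sampled too, all statements are conditional on its observed values. Let $\pi_a$ be the empirical distribution in arm $a$ and

$$\mathrm{KL}(\pi;q)=\sum_{x:\pi(x)>0}\pi(x)\log\frac{\pi(x)}{q(x)},$$

where $q(x)$ is the mass of $q$ at the point $x$. Define

$$\Lambda(\tau)=\inf_{\vec\zeta'\in\mathcal Z_0(\tau)}2\sum_an_a\mathrm{KL}(\pi_a;\zeta'_a). \tag{2.2}$$

When $J$ is empty this is the log-likelihood ratio statistic $\Lambda$ for $H_0:\vec\zeta\in\mathcal Z_0$. The statistic depends only on the observed outcomes and the pattern of ties among the observed treatments and the elements of $J$. It is therefore measurable for any $\mathcal B$.

## 2.2 Constraints and tests in the literature

For binary variables, $\mathcal Z_0$ is described by the instrumental inequality of Pearl (1995). Further inequalities arise with more arms (Bonet, 2001; Kédagni and Mourifié, 2020), and their number is at least exponential in $m$ (Boushehrian, Badri, Akbari and Kiyavash, 2026). A continuously distributed treatment gives no testable constraint (Gunsilius, 2021), so the case $K=\infty$ is of interest for treatments with atoms, such as counts.

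The likelihood analysis of the binary model is due to Ramsahai (2008) and Ramsahai and Lauritzen (2011). For larger tables, Ramsahai (2008, §5.6) expresses the limit as a chi-squared mixture whose weights depend on the active constraints. Wang, Robins and Richardson (2017) test the binary inequalities by comparisons of proportions. Bugni, Canay and Kim (2026) construct finite-sample permutation tests of the hypothesis that two distributions have a coupling with prescribed support, and apply them to a binary instrument under monotonicity.

The closest earlier result is that of Song et al. (2024), which covers all finite $(k,K,m)$. They form the confidence region

$$\Big\{\vec\zeta:2\sum_an_a\mathrm{KL}(\pi_a;\zeta_a)\le t\Big\} \tag{2.3}$$

and reject the model if the region misses $\mathcal Z_0$, that is, if $\Lambda>t$. The threshold comes from the inequality

$$\mathbb E\exp\{\lambda n_a\mathrm{KL}(\pi_a;\zeta_a)\}\le G_{Km,n_a}(\lambda),\qquad 0\le\lambda<1, \tag{2.4}$$

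of Guo and Richardson (2021), who refine Agrawal (2020). The polynomial $G_{Km,n_a}(\lambda)$ increases to $(1-\lambda)^{-(Km-1)}$ as $n_a\to\infty$.

No improvement of Eq.(2.4) can remove the dependence on $K$. If every $\zeta_a$ is uniform, the left side of the inequality in Eq.(2.3) is always at least $2\sum_an_a\log(Km/n_a)$, so any valid $t$ is at least this large. On the other hand $\Lambda\le2n\log m$, as is seen by fitting the empirical treatment distributions together with an independent uniform outcome. Hence a test obtained from such a confidence region never rejects when $K\ge\max_an_a$. The minimisation in Eq.(2.2) must be taken into account.

## 2.3 Compatible tuples

Two cells *conflict* if they have the same treatment and different outcomes. A tuple of cells is *compatible* if no two of its coordinates conflict. The next lemma restates the familiar description of the model by its extreme points (Balke and Pearl, 1997; Bonet, 2001; Dawid, 2003; cf. Theorem 4.1 of Ramsahai, 2008).

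**Lemma 2.1. (coupling form of the IV model)** *The vector $\vec\zeta$ lies in $\mathcal Z_0(\tau)$ if and only if there is a random compatible tuple consisting of cells $X_a\sim\zeta_a$, for $a=1,\dots,k$, and cells $(b,C^b)$ with $C^b\sim\tau_b$, for $b\in J$.*

*Proof of lemma 2.1.* Suppose Eq.(2.1) holds. Given $U$, draw $B_a$ from $\mathbb P(B\mid A=a,U)$ independently for each $a$. For each distinct $b$ in $\{B_1,\dots,B_k\}\cup J$, draw one outcome from $\mathbb P(C\mid B=b,U)$ and attach it to every occurrence of $b$. This gives the required tuple.

Conversely, let $U$ be the tuple and let $B$ be the treatment in $X_A$. Let the response to any treatment be the outcome which the tuple attaches to it, or $0$ if there is none. □

The distribution of such a tuple is called a *compatible coupling*. For finite $K$, the lemma shows that $\mathcal Z_0$ is a polytope whose vertices correspond to the compatible $k$-tuples.

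# Chapter 3. Sampling variability in finite samples

## 3.1 p-value of test

The main result is stated for any finite $J$, since this is needed for confidence intervals. Put

$$r_j=(m-1)\min(k-1+j,K),\qquad D_j=kr_j,$$

so that $r_0=r$ and $D_0=D$. The test of the IV model is the case $j=0$.

**Theorem 3.1. (finite-sample bound on LR for IV model)** *Let $k,m\ge2$ be finite, $K\le\infty$, $|J|=j$ and $\vec\zeta\in\mathcal Z_0(\tau)$. For all sample sizes and $0\le\lambda<1$,*

$$\mathbb E\exp\{\lambda\Lambda(\tau)/2\}\le e^{\lambda D_j/2}(1-\lambda)^{-D_j/2}. \tag{3.1}$$

*Consequently, for $y\ge1$ and $x\ge0$,*

$$\mathbb P\{\Lambda(\tau)\ge D_j(1+y)\}\le(ye^{1-y})^{D_j/2},\qquad 
\mathbb P\{\Lambda(\tau)\ge2D_j+2\sqrt{D_jx}+2x\}\le e^{-x}. \tag{3.2}$$

The proof refits the arms one at a time. When the other coordinates of a compatible tuple are held fixed, they forbid at most $r_j$ cells to the remaining coordinate, however many cells there are. The cost of refitting one arm is controlled by the following theorem.

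Let $R$ be a random non-empty subset of a finite set $\mathcal X$. Let $\mathcal Q$ be the polytope of all distributions obtained by selecting a point of $R$, possibly at random. Models of this form are studied by Artstein (1983) and Galichon and Henry (2011).

**Theorem 3.2. (LR for selections from a random set)** *Suppose that $|\mathcal X\setminus R|\le r$ almost surely, where $r$ is any non-negative integer. Let $\pi$ be the empirical distribution of $n$ independent draws from some $p\in\mathcal Q$, and let $L_n=n\min_{q\in\mathcal Q}\mathrm{KL}(\pi;q)$. Then, for $0\le\lambda<1$,*

$$\mathbb Ee^{\lambda L_n}\le e^{r\psi(\lambda)},\qquad \psi(\lambda)=\tfrac12\{\lambda-\log(1-\lambda)\}.$$

When $R$ is always a single point, $\mathcal Q=\{p\}$ and this is the setting of Eq.(2.4). The feature needed here is that $|\mathcal X|$ does not enter the bound.

Three lemmas are required. Points which almost surely lie outside $R$ may be deleted, so assume that $\mathbb P(x\in R)>0$ for all $x$. The support function of $\mathcal Q$ is

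$$\sigma(h)=\max_{q\in\mathcal Q}\sum_xq_xh_x=\mathbb E\max_{x\in R}h_x.$$

For real vectors $N,h\in[0,\infty)^{\mathcal X}$, write $|N|=\sum_xN_x$ and

$$F_N(h)=\sum_xN_x\log h_x-\sigma(h).$$

Terms with $N_x=0$ are omitted from all such sums. The function $F_N$ is upper semicontinuous and $\sigma(h)\ge\mathbb P(x\in R)h_x$ for each $x$. Its maximisers therefore form a non-empty compact set. The monotonicity argument in the first lemma is that of Topkis (1978).

**Lemma 3.3. (greatest maximiser)** *The function $F_N$ has a coordinatewise greatest maximiser $h(N)$, and*

1. *$\sigma\{h(N)\}=|N|$;*
2. *$N\le N'$ implies $h(N)\le h(N')$;*
3. *$\min_{x\in\mathcal X}h_x(N)=\min_{x\in S}h_x(N)$ for every set $S$ of $r+1$ points.*

*Proof of lemma 3.3.* Let $N\le N'$ and let $h,h'$ maximise $F_N,F_{N'}$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Comparing the maxima over each value of $R$ gives

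$$\sigma(h\vee h')+\sigma(h\wedge h')\le\sigma(h)+\sigma(h').$$

Also, for each $x$,

$$N_x\log(h_x\wedge h'_x)+N'_x\log(h_x\vee h'_x)\ge N_x\log h_x+N'_x\log h'_x.$$

This is an equality if $h_x\le h'_x$. If $h_x>h'_x>0$, the difference is $(N'_x-N_x)\log(h_x/h'_x)\ge0$. If $h'_x=0$, then $N'_x=N_x=0$. Therefore

$$F_N(h\wedge h')+F_{N'}(h\vee h')\ge F_N(h)+F_{N'}(h'),$$

and so $h\vee h'$ maximises $F_{N'}$. Taking $N=N'$ shows that a maximiser with the largest coordinate sum is the greatest maximiser. The general case then gives (2).

The function $t\mapsto|N|\log t-t\sigma\{h(N)\}$ is maximised at $t=1$, which gives (1).

For (3), let $v=\min_{x\in S}h_x(N)$ and raise to $v$ every coordinate of $h(N)$ which is below $v$. Since $R$ meets $S$ almost surely, $\sigma$ is unchanged and the new vector is also a maximiser. As $h(N)$ is the greatest maximiser, no coordinate was below $v$. □

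For $N\ne0$ define

$$g(N)=\frac{h(N)}{|N|},\qquad L(N)=\min_{q\in\mathcal Q}\sum_xN_x\log\frac{N_x}{|N|q_x},$$

and put $L(0)=0$. Thus $L_n$ is $L$ evaluated at the vector of counts.

**Lemma 3.4. (dual form of LR)** *If $g\ge0$ and $\sigma(g)\le1$, then $L(N)\ge\sum_xN_x\log g_x$. For $N\ne0$, the vector $g(N)$ satisfies $\sigma\{g(N)\}=1$ and gives equality.*

*Proof of lemma 3.4.* Assume $N\ne0$. For any $q\in\mathcal Q$ which is positive on the support of $N$, Jensen's inequality gives

$$\sum_xN_x\log\frac{|N|q_xg_x}{N_x}\le|N|\log\sum_xq_xg_x\le0.$$

This proves the inequality. Next, $h_x(N)>0$ whenever $N_x>0$. Every subgradient of $\sigma$ lies in $\mathcal Q$, so the first order condition at $h(N)$ provides $q\in\mathcal Q$ with $q_x=N_x/h_x(N)$ whenever $N_x>0$. Substituting this $q$ in the definition of $L(N)$ gives the reverse inequality at $g(N)$. Finally $\sigma\{g(N)\}=1$ by Lemma 3.3(1). □

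The size of $\mathcal X$ is eliminated in the next lemma. Let $e_x$ be the unit vector at $x$.

**Lemma 3.5. (effect of one further observation)** *For $M\in[0,\infty)^{\mathcal X}$, $s>0$ and $p\in\mathcal Q$,*

$$\sum_xp_x\,g_x(M+se_x)\le1+\frac{sr}{|M|+s}.$$

*Proof of lemma 3.5.* Put $u_x=h_x(M+se_x)$. Let $S$ consist of $r+1$ points with the largest values of $u_x$, or let $S=\mathcal X$ if there are fewer points than this. Define

$$h^*=h\Big(M+s\sum_{x\in S}e_x\Big).$$

By Lemma 3.3(2), $h^*_x\ge u_x$ for $x\in S$. For $y\notin S$, Lemma 3.3(3) gives

$$h^*_y\ge\min_{x\in S}h^*_x\ge\min_{x\in S}u_x\ge u_y.$$

Hence $\sum_xp_xu_x\le\sigma(h^*)\le|M|+s(r+1)$, by Lemma 3.3(1). Division by $|M|+s$ completes the proof. □

*Proof of theorem 3.2.* Let $Y_1,\dots,Y_n$ be the draws and $M$ the count vector of the first $n-1$ of them. Put

$$Y=Y_n,\qquad N=M+e_Y,\qquad G=g_Y(N),\qquad\Delta=L(N)-L(M).$$

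For $0\le s<s'\le1$, apply Lemma 3.4 with $g=g(M+s'e_Y)$ at both $M+s'e_Y$ and $M+se_Y$. This gives

$$L(M+s'e_Y)-L(M+se_Y)\le(s'-s)\log g_Y(M+s'e_Y).$$

Sum over the grid $s_i=i/\ell$. By the inequality of arithmetic and geometric means,

$$e^\Delta\le\frac1\ell\sum_{i=1}^{\ell}g_Y(M+s_ie_Y).$$

Take expectations given $M$, use Lemma 3.5 and let $\ell\to\infty$. Since $s/(n-1+s)$ is concave for $s>0$,

$$\mathbb E(e^\Delta\mid M)\le1+r\int_0^1\frac{s\,ds}{n-1+s}\le1+\frac r{2n-1}. \tag{3.3}$$

Lemma 3.5 with $s=1$ also gives

$$\mathbb E(G\mid M)\le1+\frac rn. \tag{3.4}$$

Write $\varphi_n(\lambda)=\mathbb Ee^{\lambda L_n}$, with $\varphi_0=1$. Fix $0\le\lambda<1$ and put $\lambda'=\lambda+(1-\lambda)/n$. By Lemma 3.4, $e^{L_n/n}$ is the geometric mean of the $n$ numbers $g_{Y_i}(N)$. The inequality of means and the exchangeability of the draws give

$$\varphi_n(\lambda')\le\mathbb E\Big\{e^{\lambda L_n}\frac1n\sum_{i=1}^ng_{Y_i}(N)^{1-\lambda}\Big\}=\mathbb E\big\{e^{\lambda L_{n-1}}e^{\lambda\Delta}G^{1-\lambda}\big\}.$$

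By Hölder's inequality conditional on $M$, and Eqs.(3.3) and (3.4),

$$\varphi_n(\lambda')\le\varphi_{n-1}(\lambda)\exp\Big[r\Big\{\frac\lambda{2n-1}+\frac{1-\lambda}n\Big\}\Big]. \tag{3.5}$$

The theorem now follows by induction on $n$. Taking $\lambda=0$ gives $\varphi_n(1/n)\le e^{r/n}$. Hence, if $\lambda'\le1/n$ and $0\le\lambda'<1$, Jensen's inequality gives $\varphi_n(\lambda')\le e^{r\lambda'}\le e^{r\psi(\lambda')}$. This settles $n=1$ in particular.

If $n\ge2$ and $1/n<\lambda'<1$, then $\lambda'=\lambda+(1-\lambda)/n$ for some $\lambda\in(0,1)$. Since $\log\{n/(n-1)\}\ge2/(2n-1)$,

$$\psi(\lambda')-\psi(\lambda)=\frac{1-\lambda}{2n}+\frac12\log\frac n{n-1}\ge\frac{1-\lambda}{2n}+\frac1{2n-1}\ge\frac\lambda{2n-1}+\frac{1-\lambda}n.$$

Together with Eq.(3.5) and the inductive hypothesis, this gives $\varphi_n(\lambda')\le e^{r\psi(\lambda')}$. □

The factors in Eqs.(3.3) and (3.4) are familiar from the add-half rule of Krichevsky and Trofimov (1981) and from Laplace's add-one rule, for an alphabet of $r+1$ letters.

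*Proof of theorem 3.1.* Suppose first that $K$ is finite. Let $\nu_0$ be a compatible coupling for $(\vec\zeta,\tau)$. Compatible couplings $\nu_1,\dots,\nu_k$ are constructed in turn, so that $\nu_a$ depends only on the first $a$ samples and differs from $\nu_{a-1}$ only in the way coordinate $a$ is drawn given the others.

Under $\nu_{a-1}$, let $R_a$ be the random set of cells which conflict with none of the coordinates other than $a$. Those coordinates occupy at most $\min(k-1+j,K)$ treatment levels, and each occupied level excludes $m-1$ cells. So $R_a$ omits at most $r_j$ cells.

Let $\mathcal Q_a$ be the set of distributions of selections from $R_a$. Coordinate $a$ lies in $R_a$ and still has distribution $\zeta_a$, so $\zeta_a\in\mathcal Q_a$. Choose $q_a\in\mathcal Q_a$ to minimise $\mathrm{KL}(\pi_a;q_a)$. Form $\nu_a$ by keeping the joint distribution of the other coordinates and redrawing coordinate $a$ as a selection from $R_a$ with distribution $q_a$. All choices are made by fixed rules.

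The marginals of $\nu_k$ are $q_1,\dots,q_k$ and $\tau$. By Lemma 2.1,

$$\Lambda(\tau)/2\le\sum_an_a\mathrm{KL}(\pi_a;q_a).$$

Given the first $a-1$ samples, $\mathcal Q_a$ is fixed and sample $a$ consists of independent draws from $\zeta_a\in\mathcal Q_a$. By Theorem 3.2, the conditional expectation of $\exp\{\lambda n_a\mathrm{KL}(\pi_a;q_a)\}$ is at most $e^{r_j\psi(\lambda)}$. Applying this for $a=k,\dots,1$ proves Eq.(3.1).

Now let $\mathcal B$ be arbitrary. Divide the tuples into finitely many classes $v$ according to the values of their $J$ coordinates. For each class of positive probability, draw a pool of $\ell$ independent tuples from $\nu_0(\cdot\mid v)$ and give each of them mass $\nu_0(v)/\ell$. Given the pools, this is a compatible coupling with the same $\tau$ which uses finitely many treatment levels. Eq.(3.1) holds for data drawn from its marginals, because enlarging the treatment space cannot increase $\Lambda(\tau)$ or decrease $D_j$.

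Generate each of these $n$ observations by drawing a class and an independent uniform index in $\{1,\dots,\ell\}$, and reading the appropriate coordinate of the chosen tuple. Let $E_\ell$ be the event that the $n$ indices are distinct. Conditional on $E_\ell$, and averaging over the pools, the data have their true distribution. Hence $\mathbb P(E_\ell)\,\mathbb E\exp\{\lambda\Lambda(\tau)/2\}$ is at most the right side of Eq.(3.1). Since $\mathbb P(E_\ell)\to1$, Eq.(3.1) follows.

Markov's inequality with $\lambda=1-1/y$ gives the first part of Eq.(3.2). For the second part, take $y=1+2z+2z^2$ with $z=\sqrt{x/D_j}$ and use $\log y\le2z$. □

For $0<\alpha<1$, let $t_\alpha(D)=D(1+y)$, where $y>1$ solves $(ye^{1-y})^{D/2}=\alpha$. The test which rejects when $\Lambda\ge t_\alpha(D)$ has size at most $\alpha$, and

$$t_\alpha(D)\le3\{D+\log(1/\alpha)\}. \tag{3.6}$$

## 3.2 Power function

Ramsahai (2008, Theorem 5.7) gives the asymptotic power for binary variables and proposes the non-binary case as further work. The following bound holds in finite samples. It is an instance of the testing of convex hypotheses by Hellinger distance, which goes back to Le Cam (1973).

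**Theorem 3.6. (power of LR test)** *Let $K$ be finite and let the data come from arbitrary distributions $\xi_1,\dots,\xi_k$. Put*

$$H=\min_{\vec\zeta\in\mathcal Z_0}\sum_an_a\sum_x\Big\{\sqrt{\xi_a(x)}-\sqrt{\zeta_a(x)}\Big\}^2.$$

*Then $\mathbb P(\Lambda<t)\le e^{t/2-H}$. In particular, the test of §3.1 has power at least $1-\beta$ whenever*

$$H\ge\tfrac32\{D+\log(1/\alpha)\}+\log(1/\beta).$$

*Proof of theorem 3.6.* Write $q[f]=\sum_xq(x)f(x)$. For positive functions $g_a$ on the cells, Jensen's inequality gives

$$\mathrm{KL}(\pi_a;\zeta_a)\ge\pi_a[\log g_a]-\log\zeta_a[g_a]\ge\pi_a[\log g_a]+1-\zeta_a[g_a].$$

Also $\mathbb E\exp(-n_a\pi_a[\log g_a])=\xi_a[1/g_a]^{n_a}\le\exp\{n_a(\xi_a[1/g_a]-1)\}$. Therefore

$$\log\mathbb Ee^{-\Lambda/2}\le\inf_{g>0}\ \max_{\vec\zeta\in\mathcal Z_0}\ \sum_an_a\{\xi_a[1/g_a]+\zeta_a[g_a]-2\}.$$

The sum is continuous, convex in $g$ and linear in $\vec\zeta$, and $\mathcal Z_0$ is compact and convex. The infimum and maximum can therefore be exchanged (Sion, 1958). In each cell, $\inf_{g>0}(\xi/g+\zeta g)=2\sqrt{\xi\zeta}$, so the right side is $-H$. Markov's inequality and Eq.(3.6) give the result. □

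For example, let $k=m=2$ and suppose that $\xi_1(b,0)+\xi_2(b,1)=1+\delta$ for some $b$ and $\delta>0$, in violation of the instrumental inequality. The two total variation distances from any null point then sum to at least $\delta$, so $H\ge\delta^2\min(n_1,n_2)/2$. Samples of order $\delta^{-2}$ detect the violation for every $K$. By §2.2, a test based on Eq.(2.3) has power zero at these sample sizes when $K$ is large.

## 3.3 Confidence intervals for causal effects

Fix two treatments $b,b'$ and take $J=\{b,b'\}$. By Theorem 3.1, the set

$$\{\tau:\Lambda(\tau)<t_\alpha(D_2)\},\qquad D_2=k(m-1)\min(k+1,K),$$

contains the true pair of intervention distributions with probability at least $1-\alpha$ under the IV model.

The set is convex, because compatible couplings can be mixed and $\mathrm{KL}(\pi;\cdot)$ is convex. Its image under the linear map

$$\tau\mapsto\mathbb E(C\,||\,B=b')-\mathbb E(C\,||\,B=b)$$

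is therefore a confidence interval for the average causal effect, valid at every sample size. The coverage is for the true effect. For finite $K$, the whole interval between the sharp causal bounds is covered with probability at least $1-\alpha$ if $\alpha$ is replaced by $\alpha/2$, since the theorem applies at each of its two end points.

## 3.4 Comparison of critical values

Table 3.1 compares $t_{0.05}(D)$ with the large-sample value of the threshold obtained from Eq.(2.4). Both are thresholds for the same statistic $\Lambda$.

| $(k,K,m)$ | $D$ | $t_{0.05}(D)$ | Threshold from Eq.(2.4), all $n_a\to\infty$ |
|---|---|---|---|
| $(2,2,2)$ | 2 | 13.5 | 28.3 |
| $(3,3,2)$ | 6 | 24.9 | 53.1 |
| $(3,20,2)$ | 6 | 24.9 | 291 |
| $(5,100,4)$ | 60 | 151 | 4213 |

Table 3.1: Critical values at the 5% level which are valid for all sample sizes.

In small samples Eq.(2.4) can be the better bound, and the two can be combined. In the proof of Theorem 3.1, $\mathrm{KL}(\pi_a;q_a)\le\mathrm{KL}(\pi_a;\zeta_a)$. Hence, for finite $K$,

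$$\mathbb Ee^{\lambda\Lambda/2}\le\prod_a\min\{e^{r\psi(\lambda)},G_{Km,n_a}(\lambda)\}.$$

The critical value obtained from this inequality is never larger than that of Song et al. (2024).

# Chapter 4. Degrees of freedom of the test

In this chapter $K$ is finite unless stated otherwise, $\vec\zeta\in\mathcal Z_0$ is fixed and $n_a/n\to w_a>0$ as $n\to\infty$. The numbers $r$ and $D$ are those of Eq.(1.1).

## 4.1 Asymptotic distribution

Let $S_a$ be the support of $\zeta_a$ and let $\mathcal Z_S$ be the polytope of those $\vec\zeta'\in\mathcal Z_0$ with $\zeta'_a(S_a)=1$ for all $a$. Let $\mathcal E$ be the space of vectors $v=(v_a)$ with $v_a\in\mathbb R^{S_a}$ and $\sum_xv_a(x)=0$, equipped with the norm

$$\|v\|^2=\sum_aw_a\sum_{x\in S_a}\frac{v_a(x)^2}{\zeta_a(x)}.$$

Write $T\subseteq\mathcal E$ for the tangent cone of $\mathcal Z_S$ at $\vec\zeta$. The form of the following limit is that of Chernoff (1954). The additional content is the bound on the degrees of freedom, which holds with or without empty cells.

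**Theorem 4.1. (distribution of LR at any null point)** *The statistic $\Lambda$ converges in distribution to $\inf_{v\in T}\|Z-v\|^2$, where $Z$ is standard normal in $\mathcal E$. This limit is a mixture of $\chi^2_0,\dots,\chi^2_d$ with $d=(k-1)r$. In particular, for $t>0$,*

$$\lim_{n\to\infty}\mathbb P(\Lambda\ge t)\le\mathbb P(\chi^2_{(k-1)r}\ge t).$$

*Proof of theorem 4.1.* The cells outside the supports are removed first. Let $\Lambda_S$ be the statistic with $\mathcal Z_S$ in place of $\mathcal Z_0$. Then

$$\Lambda\le\Lambda_S\le2\sum_an_a\mathrm{KL}(\pi_a;\zeta_a)=O_p(1).$$

Let $\hat\zeta$ attain $\Lambda$. Since $\mathrm{KL}(\pi_a;\hat\zeta_a)\ge-\log\hat\zeta_a(S_a)$, the mass of $\hat\zeta_a$ outside $S_a$ is $O_p(n^{-1})$. By Pinsker's inequality, $\hat\zeta_a-\pi_a=O_p(n^{-1/2})$.

Condition a compatible coupling of $\hat\zeta$ on the event $\prod_aS_a$, which has positive mass with probability tending to one. Its marginals form a point $\tilde\zeta\in\mathcal Z_S$ with $\tilde\zeta-\hat\zeta=O_p(n^{-1})$. Using $\log z\le z-1$ and $\hat\zeta_a(S_a)\le\tilde\zeta_a(S_a)$,

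$$\mathrm{KL}(\pi_a;\tilde\zeta_a)-\mathrm{KL}(\pi_a;\hat\zeta_a)\le\sum_{x\in S_a}\Big\{\frac{\pi_a(x)}{\tilde\zeta_a(x)}-1\Big\}\{\hat\zeta_a(x)-\tilde\zeta_a(x)\}=O_p(n^{-3/2}).$$

Hence $\Lambda_S-\Lambda\to0$ in probability.

By Taylor expansion,

$$2\sum_an_a\mathrm{KL}(\pi_a;\zeta'_a)=n\|\vec\pi-\vec\zeta'\|^2+o_p(1),$$

uniformly over $\vec\zeta'\in\mathcal Z_S$ within $O(n^{-1/2})$ of $\vec\zeta$. The minimisers of the divergence and of the quadratic form both lie within $O_p(n^{-1/2})$ of $\vec\zeta$. The polytope $\mathcal Z_S$ coincides with $\vec\zeta+T$ near $\vec\zeta$, and $\sqrt n(\vec\pi-\vec\zeta)$ converges in distribution to $Z$. The first assertion follows.

The limit is the squared length of the projection of $Z$ on the polar cone $T^\circ$. For a polyhedral cone spanning at most $d$ dimensions, this is a mixture of $\chi^2_0,\dots,\chi^2_d$ (Shapiro, 1985). It remains to bound the dimension of $T^\circ$.

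Identify $T^\circ$ with the families of functions $f_a:S_a\to\mathbb R$, each taken modulo constants, for which $\vec\zeta$ maximises $\sum_a\zeta'_a[f_a]$ over $\mathcal Z_S$. Let $\mathcal F$ be the set of tuples which have positive mass under some compatible coupling of $\vec\zeta$. By averaging, one such coupling $\nu$ has support $\mathcal F$. If $f\in T^\circ$, every tuple in $\mathcal F$ maximises $\sum_af_a(x_a)$ among the compatible tuples in $\prod_aS_a$. Thus

$$\sum_af_a(x_a)\ \text{ is constant on }\mathcal F. \tag{4.1}$$

Fix $a$. For distinct $x,y\in S_a$, draw an arrow $x\to y$ if some tuple in $\mathcal F$ has coordinate $a$ equal to $x$ and remains compatible when this coordinate is changed to $y$.

Given a directed cycle, move the same small amount of the mass of $\nu$ from each such tuple to its changed version. All marginals are preserved, so the changed tuples also lie in $\mathcal F$. By Eq.(4.1), $f_a$ is constant along the cycle. It is therefore constant on each strongly connected component of the graph.

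Choose a component with no outgoing arrow, a point $x$ in it and a tuple in $\mathcal F$ with coordinate $a$ equal to $x$. The other coordinates exclude at most $r$ cells, so the component contains all but at most $r$ points of $S_a$. There are thus at most $r+1$ components. Modulo constants, $f_a$ lies in a fixed space of dimension at most $r$.

Finally, Eq.(4.1) determines $f_k$ from $f_1,\dots,f_{k-1}$ up to a constant. So $T^\circ$ spans at most $(k-1)r$ dimensions. □

For $k=K=m=2$ the theorem gives $d=1$, so $T^\circ$ is a point, a ray or a line. If all cells are positive then $\mathcal Z_S=\mathcal Z_0$ has full dimension and a line is impossible. At a boundary point the limiting tail is then $\frac12\mathbb P(\chi^2_1\ge t)$, which recovers Theorem 5.1 of Ramsahai (2008).

## 4.2 Least favourable distributions

**Theorem 4.2. (attainable degrees of freedom)** *For each of the following values of $d_*$, there is a $\vec\zeta\in\mathcal Z_0$ such that $\lim_{n\to\infty}\mathbb P(\Lambda\ge t)\ge\mathbb P(\chi^2_{d_*}\ge t)$ for all $t>0$:*

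1. *$d_*=(k-1)(m-1)$;*
2. *$d_*=\{k-1-\binom K2\}\{K(m-1)-1\}$, provided that $K\ge2$ and $k>1+\binom K2$;*
3. *$d_*=\lceil D/16\rceil$.*

*In particular, for $k=2$ and any finite $K$,*

$$\max_{\vec\zeta\in\mathcal Z_0}\ \lim_{n\to\infty}\mathbb P(\Lambda\ge t)=\mathbb P(\chi^2_{m-1}\ge t). \tag{4.2}$$

*Proof of theorem 4.2.* Suppose there are $k'$ arms, called *readers*, whose coordinates are equal in every compatible tuple in $\prod_aS_a$. Let $s$ be the size of their common support. These arms have equal distributions at every point of $\mathcal Z_S$, so $T$ lies in a subspace of $\mathcal E$ of codimension

$$(k'-1)(s-1). \tag{4.3}$$

By Theorem 4.1, the limit is stochastically at least chi-squared with this many degrees of freedom.

For (1), let every arm receive the same fixed treatment and let the outcome be uniform. Then $k'=k$ and $s=m$. Together with Theorem 4.1, this also proves Eq.(4.2).

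For (2), label the treatments $b_1,\dots,b_K$ and let $U=(I,Y)$ be uniform on $\{1,\dots,K\}\times\{1,\dots,m-1\}$. The response is $Y$ at $b_I$ and $0$ at every other $b_i$. The readers receive $b_I$. For each pair $i<i'$, one further arm, called a *guard*, receives a treatment in $\{b_i,b_{i'}\}$ other than $b_I$. Its support is contained in $\{(b_i,0),(b_{i'},0)\}$.

Readers always have non-zero outcomes. In a compatible tuple in $\prod_aS_a$, two readers cannot occupy different treatments, since the corresponding guard would have no cell available. Readers at the same treatment have the same outcome. Eq.(4.3) applies with $k'=k-\binom K2$ and $s=K(m-1)$.

For (3), put $\rho=\min(k-1,K)$. If $\rho\le15$, then $k\rho/(k-1)\le\rho+1\le16$ and (1) is enough.

Otherwise put $u=\lceil\rho/8\rceil$. Then $6u\le\rho+1\le k$ and $2u+1\le\rho\le K$. The number of guards is reduced by using the sequential encoding of an at-most-one constraint (Sinz, 2005). Use the response function and readers of (2) on treatments $b_1,\dots,b_{u+1}$. Add treatments $z_1,\dots,z_u$, with response $1$ at $z_i$ if $I\le i$ and $0$ otherwise. There are $3u-1$ guards, one for each of the following pairs of cells:

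$$\begin{aligned}
&\{(b_i,0),(z_i,1)\}, &&1\le i\le u,\\
&\{(z_i,0),(z_{i+1},1)\}, &&1\le i<u,\\
&\{(z_i,0),(b_{i+1},0)\}, &&1\le i\le u.
\end{aligned}$$

For every value of $U$, at least one cell in each pair agrees with the response function, and the guard takes the first such cell. This defines a point of $\mathcal Z_0$.

Suppose that a compatible tuple in $\prod_aS_a$ has readers at $b_i$ and $b_{i'}$ with $i<i'$. A guard of the first kind must occupy $(z_i,1)$. Guards of the second kind must then occupy $(z_{i+1},1),\dots,(z_{i'-1},1)$ in turn. The guard of the third kind with index $i'-1$ has no cell available, which is a contradiction.

So all $k-3u+1$ readers agree, and Eq.(4.3) equals

$$(k-3u)\{(u+1)(m-1)-1\}\ge\frac k2\cdot\frac{\rho(m-1)}8=\frac D{16}.$$

□

Part (2) shows that, for fixed $K\ge2$, the attainable degrees of freedom are $\{1-o(1)\}D$ as $k,m\to\infty$. Part (3) shows that the quadratic growth of $D$ in $k$ is necessary when there are many treatments.

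**Corollary 4.3. (optimal order of critical value)** *There is an absolute constant $c>0$ with the following property. Let $k,m\ge2$, $K\le\infty$ and $0<\alpha\le\frac12$. If a number $t$ satisfies $\mathbb P(\Lambda\ge t)\le\alpha$ for every $\vec\zeta\in\mathcal Z_0$ and all sample sizes, then $t\ge c\,t_\alpha(D)$.*

*Proof of corollary 4.3.* For finite $K$, Theorem 4.2(3) shows that $t$ is at least the median of $\chi^2_{\lceil D/16\rceil}$ and at least the upper $\alpha$ point of $\chi^2_1$. These are bounded below by absolute positive multiples of $D$ and $\log(1/\alpha)$ respectively. The result follows from Eq.(3.6).

For $K=\infty$, use the construction on $k-1$ treatments, which has the same $D$, inside a finite treatment space with $k$ spare levels. The statistic is the same in this space as in $\mathcal B$. Indeed, in any compatible coupling, coordinate $a$ can be moved to the $a$th spare level whenever it falls outside the original $k-1$ treatments, without changing the likelihood. □

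For binary variables, Eq.(5.6) of Ramsahai (2008) approximates $\sup_{\vec\zeta\in\mathcal Z_0}\mathbb P(\Lambda\ge t)$ by $\frac12\mathbb P(\chi^2_1\ge t)$, and its justification is left as a problem there. Eq.(4.2) shows that the supremum is asymptotically at least twice this value. The factor two agrees with the multiplicity correction of Wang et al. (2017). Restricting the supremum to positive distributions makes no difference, since these are dense in $\mathcal Z_0$ and the probability is continuous in $\vec\zeta$ at each sample size.

# Chapter 5. Discussion

### Testing instrumental model

The critical value $t_\alpha(D)$ protects against every null distribution and every sample size. It is conservative at a regular boundary point with one active constraint. In the binary model it is 13.5 at the 5% level, compared with the asymptotic value 2.71 at such a point. Corollary 4.3 concerns fixed critical values for $\Lambda$ and does not rule out gains from data-dependent critical values or other statistics. The limits of Chapter 4 are pointwise in $\vec\zeta$, and only Theorem 3.1 is claimed to be uniform.

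### Exact degrees of freedom

The least favourable limit has been found exactly for a binary instrument. For $k\ge3$, the worst limiting tail lies between those of $\chi^2_{\lceil D/16\rceil}$ and $\chi^2_{(k-1)r}$, and its exact form remains open. It is also not known whether $D=kr$ can be replaced by $(k-1)r$ in Theorem 3.1. The present proof pays for refitting every arm, whereas in the limit one arm is determined by the others.
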